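\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Interval Certificates of Forward Invariance for Uncertain Affine Plants: Completeness With Controller Memory and an Exponential Gap Without It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An embedding system certifies an invariant polytope by enclosing the controller between affine maps on each face and checking one sign per face. We show that the strength of this test depends on whether the controller has memory. For uncertain affine plants, every ReLU network that makes a polytope strictly invariant passes the test, with interval arithmetic as the verifier, once its neurons receive small time constants and virtual states are appended. The certified polytope projects onto nearly all of the original one. Its size is polynomial in that of a branch-and-bound or sum-of-squares proof of safety. In contrast, we give a plant with $2n+1$ states for which this construction uses $O(n)$ faces, while every memoryless controller needs $2^{\Omega(n)}$ componentwise affine enclosures. The lower bound holds for all network sizes, all safe polytopes, and all subdivisions of the faces and disturbances.
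\end{abstract}

\section{Introduction}

A forward invariant set turns a condition on a vector field into a safety guarantee for all time. For neural network controllers, Harapanahalli, Jafarpour, and Coogan~\cite{HJC} reduced this condition to one evaluation of an embedding system. On each face of a paralleletope, the plant is replaced by Jacobian bounds and the network by affine bounds. The test was later extended to polytopes and made into a training loss~\cite{HC}.

The test is cheap, but it rejects many safe controllers. For controller design, the basic question is whether this loss is inherent. Can a safe controller always be realized in a form that passes the test, and at what cost? We show that enlarging a feedforward network, or the polytope, cannot always achieve this at subexponential cost. Giving the neurons their own dynamics can, at polynomial cost whenever safety has a short proof.

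\paragraph*{Literature review}
Bounds that evolve face by face appear in polyhedral reachability~\cite{HB}, where redundant coordinates reduce conservatism~\cite{SS}. Affine bounds for networks are provided by CROWN~\cite{CROWN}. Such relaxations are incomplete~\cite{Salman}, and single-neuron relaxations cannot be exact for any network that encodes a two-variable maximum~\cite{BMMV}. Precision can be recovered with exponentially large networks~\cite{BMV}, or with added neurons and the exact convex hull of a whole layer~\cite{MZV}. More expensive certificates include linear matrix inequalities~\cite{YSA} and branching proofs~\cite{Isac}. We know of no earlier result that lets a face-wise interval test match these at polynomial cost, or that separates static from dynamic controllers for it.

Several of our tools have a history. Auxiliary variables in proofs go back to Tseitin~\cite{Tseitin}, and auxiliary differential equations are the differential ghosts of~\cite{PT}. We use Yarotsky's squaring network~\cite{Yar}, folded descriptions of a ball in the spirit of Ben-Tal and Nemirovski~\cite{BTN}, and switching to a trusted backup controller~\cite{Sha}.

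\paragraph*{Contributions}
Our results concern uncertain affine plants, a class that contains the Jacobian enclosures of~\cite{HJC}. Theorem~\ref{thm:main} shows that any ReLU network making a polytope strictly invariant passes the interval test after its neurons are lagged and virtual states are added. Each inference in a safety proof becomes a state, and the faces belonging to that state perform the case analysis that interval arithmetic lacks. By Proposition~\ref{prop:sos}, the construction is polynomial in the size of a branch-and-bound or sum-of-squares proof. Corollary~\ref{cor:all} shows that a proof for one controller serves all others with the same margins. Theorem~\ref{thm:ball} treats ellipsoids, when the vertices of the uncertainty are listed and virtual states may read the disturbance. Theorem~\ref{thm:lower} gives the exponential lower bound for componentwise affine enclosures. It persists even when the output reads a fixed fraction, less than one, of the states read in our construction.

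\paragraph*{Notation}
Write $t^+=\max(t,0)$. All given data are rational, and \emph{size} means bit size. A \emph{form} is an affine function with rational coefficients. Polytopes are bounded, and inequalities between vectors are componentwise.

\section{Problem Statement}

Consider the uncertain affine plant
\begin{equation}\label{eq:plant}
\dot x=f(x,u,w):=\sum_{r=1}^q\sum_\sigma w_{r\sigma}f_{r\sigma}(x,u),
\end{equation}
where the finitely many maps $f_{r\sigma}$ are affine and each $(w_{r\sigma})_\sigma$ is a piecewise continuous probability vector. An interval matrix entry or an interval disturbance contributes one index $r$ with two values of $\sigma$. The controller is a ReLU network
\begin{equation}\label{eq:net}
z_k=y_k(x,z)^+\quad(k=1,\dots,K),\qquad N(x)=o(x,z).
\end{equation}
Here $o$ is affine, neuron $k$ lies in layer $l(k)\ge1$, and the form $y_k$ involves only $x$ and earlier layers. We write $z(x)$ for the solution of~\eqref{eq:net}.

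Let $\calP=\{x:g_i(x):=b_i-h_i^\top x\ge0,\ i=1,\dots,m\}$ be a polytope and put $\calP_\delta=\{x:g_i(x)\ge\delta\ \forall i\}$. For $\kappa,\gamma>0$, call $N$ \emph{$(\kappa,\gamma)$-safe} if
\begin{equation}\label{eq:safe}
\sum_r\max_\sigma h_i^\top f_{r\sigma}(x,N(x))\le\kappa g_i(x)-\gamma\qquad\text{for all }x\in\calP\text{ and all }i.
\end{equation}
By compactness, such $\kappa,\gamma$ exist exactly when $\calP$ is \emph{strictly invariant}, meaning that the left side is negative on the face $g_i=0$.

A \emph{dynamic controller} is a locally Lipschitz map $(u,\dot\zeta)=\Pi(\xi)$, where $\xi=(x,\zeta)$. States that have no influence on $x$, directly or through other states, are \emph{virtual}. They need not be implemented. An \emph{enclosure} of $\Pi$ on a polytope is a pair of affine maps with $\underline\Pi\le\Pi\le\overline\Pi$ there. This includes the bounds of~\cite[Assumption~1]{HJC}.

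\begin{definition}[Embedding test]\label{def:test}
Let $\calQ=\{\xi:H_i\xi\le d_i\ \forall i\}$ be a polytope. Given an enclosure on each nonempty face $\calF_i=\calQ\cap\{H_i\xi=d_i\}$, set
\[
\sfE_i=\max\big\{H_i\,(f(x,u,w),v):\ \xi\in\calF_i,\ \underline\Pi_i(\xi)\le(u,v)\le\overline\Pi_i(\xi),\ w\big\}.
\]
We say that $\calQ$ \emph{passes} if every $\sfE_i\le0$.
\end{definition}

The vector $\sfE$ is one evaluation of the embedding system that moves the offsets $d_i$. A passing polytope is robustly forward invariant by Nagumo's theorem~\cite{Blanchini}.

Our positive results use a very simple verifier. Each component of $\Pi$ will have a fixed expression $\ell_0+\max(\ell_1,\ell_2)$ with forms $\ell_j$. The \emph{interval test} encloses it on a face $\calF$ by
\begin{equation}\label{eq:interval}
\ell_0(\xi)+\Big[\max_{j=1,2}\min_\calF\ell_j,\ \max_{j=1,2}\max_\calF\ell_j\Big].
\end{equation}
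The problem is to realize a given safe network so that a polytope with few faces passes this test.

\section{Derivations for ReLU Networks}

We first reduce safety proofs to a single nonlinear inference: $y^+$ is the least upper bound of $0$ and $y$.

\subsection{Two Rules}

\begin{definition}[Derivation]
Consider a network with inputs in a polytope $\calX$, to which neurons may be appended. The \emph{axioms} are $1$, the forms defining $\calX$, and the forms $z_k$ and $z_k-y_k$. A \emph{derivation} is a list of forms in $(x,z)$, each an axiom or obtained by one of two rules:
\begin{enumerate}[(R1)]
\item take a nonnegative combination of earlier lines;
\item from earlier lines $\ell$ and $\ell-y_k$, obtain $\ell-z_k$.
\end{enumerate}
A \emph{safety derivation} for $N$ has $\calX=\calP$ and contains, for some forms $t_{ir}$, all the lines
\begin{equation}\label{eq:target}
t_{ir}-h_i^\top f_{r\sigma}(x,o(x,z)),\qquad \kappa g_i-\gamma-\sum_rt_{ir}.
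\end{equation}
\end{definition}

Every line is nonnegative on the graph of the network over $\calX$. To derive $a\le b$ means to derive $b-a$. \emph{Hypotheses} are additional axioms. A \emph{branching tree} is a binary tree in which each internal node names a neuron $k$, and its two outgoing edges carry the hypotheses $-z_k$ and $y_k-z_k$. By appending a neuron, one can branch on the sign of any form.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[i)]
\item Every form has constant upper and lower bounds with derivations of polynomial size.
\item If $\ell$ is derived at every leaf of a branching tree from the hypotheses on its path, then a derivation of $\ell$ without them can be computed in polynomial time.
\item If $\ell\ge0$ at all points of the graph that satisfy given hypotheses, then $\ell$ is derivable from them.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Farkas' lemma bounds the inputs. From $Y\ge0$ and $Y-y_k$, rule (R2) gives $Y-z_k$.

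(ii) At a leaf, let $V$ be minus the sum of the path hypotheses. It is a sum of axioms, and remains one when any single hypothesis is added to it. Let $B\ge1$ bound the sum of the multipliers in each use of (R1), and add $B^jV$ to line $j$. By induction these forms are derivable without the path hypotheses; before each use of (R2), we equalize the multiples of $V$ in its premises. Thus $\ell+CV$ is derivable at every leaf, with a common $C>0$. From $\ell'+Cz_k$ and $\ell'+C(z_k-y_k)$, rule (R2) applied to $\ell'/C+z_k$ gives $\ell'/C$. This removes the terms of $V$ from the leaves to the root.

(iii) Branch on all neurons. At each leaf the available linear inequalities describe a subset of the graph, so Farkas' lemma yields $\ell$ or $-1$. In the second case (i) yields $\ell$. Now apply (ii).
\end{proof}

In particular, every $(\kappa,\gamma)$-safe network has a safety derivation: append neurons computing the maxima in~\eqref{eq:safe} and use them as $t_{ir}$. Also, any fixed true implication between piecewise affine inequalities, in a fixed number of variables with fixed bounds, has a derivation of constant length. Forms may be substituted for its variables. We call this a \emph{fixed step}.

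\subsection{Products and Sums of Squares}

For $t\in[-1,1]$ let $F(t)=2|t|-1$, and define networks with $O(d)$ neurons by
\[
S_0(t)=|t|,\qquad S_{d+1}(t)=|t|-\tfrac14+\tfrac14S_d(F(t)),\qquad a*b=S_d\big(\tfrac{a+b}2\big)-S_d\big(\tfrac{a-b}2\big).
\]
Since $t^2$ obeys the same recursion, $0\le S_d(t)-t^2\le4^{-d}$ and $|a*b-ab|\le4^{-d}$. We need the laws of this approximate product to have short derivations.

\begin{lemma}\label{lem:prod}
Let $d\ge1$, let the forms $a,b,c$ be derivably in $[-1,1]$, and let $\lambda\in[-1,1]$ be rational. The following have derivations of size polynomial in $d$ and the data.
\begin{enumerate}[i)]
\item The product $*$ takes values in $[-1,1]$, is symmetric, and is odd and $2$-Lipschitz in each argument. Moreover $1*b=b$ and $a*a=S_d(a)\ge0$. Also $a*b\ge0$ given $a,b\ge0$, and $a*b=0$ given $\min(a,b)=0$.
\item Up to errors $O(2^{-d})$, we have $\lambda*a=\lambda a$, $(a*b)*c=a*(b*c)$, and, given $|a+b|\le1$, $(a+b)*c=a*c+b*c$.
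\end{enumerate}
\end{lemma}
\begin{proof}
Induction on $d$, with one fixed step per level, gives $|S_d|\le1$, $S_d(\pm1)=1$, $S_d(0)=0$, and
\begin{equation}\label{eq:lip}
S_d(s)-S_d(t)\le2(|s|-|t|)^+ .
\end{equation}
Indeed, with $\Delta=|s|-|t|$, the bound at level $d$ gives $S_{d+1}(s)-S_{d+1}(t)\le\Delta+|\Delta|$. In particular, copies of $S_d$ agree on arguments of equal absolute value. Since $F(1-|t|)=-F(t)$, we obtain
\begin{equation}\label{eq:refl}
S_d(1-|t|)=S_d(t)+1-2|t|\qquad(d\ge1).
\end{equation}
Part (i) follows by fixed steps, with $t=(1-b)/2$ in~\eqref{eq:refl} for $1*b=b$.

For (ii), put $\Omega_d(a,b)=S_d(a)+S_d(b)-2S_d(\frac{a+b}2)-2S_d(\frac{a-b}2)$ and $e=\big||a|-|b|\big|$. The map $F$ sends the two numbers $(a\pm b)/2$ to $|a|+|b|-1$ and $e-1$, in some order. Hence
\[
\Omega_{d+1}(a,b)=\tfrac12-e+\tfrac14\big(S_d(Fa)+S_d(Fb)-2S_d(|a|+|b|-1)-2S_d(1-e)\big)=\tfrac14\Omega_d(Fa,Fb).
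\]
This is a fixed step from boundedly many instances of~\eqref{eq:lip} and~\eqref{eq:refl}. So $|\Omega_d|\le4^{2-d}$ is derivable. Subtracting $\Omega_d(\frac{a-c}2,\frac{b-c}2)$ from $\Omega_d(\frac{a+c}2,\frac{b+c}2)$ gives
\begin{equation}\label{eq:mid}
a*c+b*c=2\big(\tfrac{a+b}2*c\big)+O(4^{-d}).
\end{equation}
Comparing the pairs $(a,b)$ and $(a+b,0)$ proves additivity.

Finally let $D(a)$ be $\lambda*a-\lambda a$ or $(a*b)*c-a*(b*c)$. Derivably, $D$ is odd, Lipschitz, bounded by $2$, and zero at $1$. By~\eqref{eq:mid} it preserves midpoints up to $O(4^{-d})$. Since $|a|$ is the midpoint of $1$ and $Fa$, we get $|D(a)|\le\frac12|D(Fa)|+O(4^{-d})$. Iterating $d$ times completes the proof.
\end{proof}

A \emph{verification proof} on $\calX$ is a list of polynomial inequalities $p\ge0$ in $(x,z)$, each with a branching tree. At every leaf, either $p$ or $-1$ is written as
\begin{equation}\label{eq:sos}
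\sum_jc_jp_j^2\ell_j\ell_j'+\sum_kq_kz_k(z_k-y_k),\qquad c_j>0.
\end{equation}
Here $p_j,q_k$ are polynomials, and $\ell_j,\ell_j'$ are axioms, path hypotheses, or earlier affine members of the list. Polynomials are listed by monomials, with exponents in unary. This format covers branch-and-bound with Farkas certificates, tightened neuron bounds, and sums of squares of any degree. A \emph{safety proof} is a verification proof on $\calP$ of the forms~\eqref{eq:target}.

Fix a verification proof of size $L$, counting the network and $\calX$. By Lemma~\ref{lem:basic}(i), rescale its variables to lie derivably in $[-1,1]$. Assign to each monomial an iterated $*$-product of its variables, and extend linearly to a map $p\mapsto[p]$. Thus $[p]$ is a form in an enlarged network, and $[p]=p$ for affine $p$. Write $a\lesssim b$ if a derivation of $a\le b+2^{\poly(L)-d}$ can be computed in time $\poly(L,d)$. Write $a\approx b$ if this holds in both directions.

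\begin{proposition}\label{prop:sos}
For $d$ above a polynomial in $L$, every $p$ in the list satisfies $0\lesssim[p]$. Also, $S_d(t)\approx[t^2]$ for every form $t$ in the original variables with a derivation of $|t|\le1$ of size $\poly(L)$. Consequently, a safety proof with margin $\gamma$ yields in polynomial time a safety derivation with margin $\gamma/2$.
\end{proposition}
\begin{proof}
Suppose the coefficient vectors of $p$ and $p'$ have $\ell_1$-norm at most $1$. Then $[p]*[p']\approx[pp']$. To see this, use Lemma~\ref{lem:prod} to expand the product, extract the coefficients, and reorder each monomial. All partial sums stay in $[-1,1]$. There are polynomially many steps, and each error is at most doubled by each enclosing product.

Normalize every factor in~\eqref{eq:sos} in this way, moving the scales outside. Then $[p_j^2\ell_j\ell_j']\approx(([p_j]*[p_j])*\ell_j)*\ell_j'$. By Lemma~\ref{lem:prod}(i), this is $\gtrsim0$ whenever $\ell_j,\ell_j'\gtrsim0$. Giving $z_k$ and $z_k-y_k$ a common scale makes their $*$-product zero, so $[q_kz_k(z_k-y_k)]\approx0$. By linearity, each leaf gives $0\lesssim[p]$ or $0\lesssim-1$. For large $d$, the latter yields every form. Lemma~\ref{lem:basic}(ii) removes the hypotheses without changing the error. Each of the at most $L$ members of the list multiplies the earlier errors by $2^{\poly(L)}$, a factor independent of $d$. This proves the first claim.

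For the second, write $t=Ct'$ with $t'$ normalized and $C\ge1$. Then $t*t\approx C^2(t'*t')\approx[t^2]$. For the last, choose $d$ so that all errors are at most $\gamma/(2q+2)$, and add this number to each $t_{ir}$.
\end{proof}

\section{Completeness Through Controller Dynamics}

We now give every neuron a first-order lag, leaving all weights unchanged:
\begin{equation}\label{eq:lag}
\rho^{\,l(k)}\dot z_k=-z_k+y_k(x,z)^+,\qquad u=o(x,z).
\end{equation}

\begin{theorem}[Completeness with memory]\label{thm:main}
Let $N$ be $(\kappa,\gamma)$-safe for~\eqref{eq:plant} on $\calP$, and let $\delta>0$. From these data one can compute $\rho_0>0$ in polynomial time such that the following hold for every rational $\rho\in(0,\rho_0]$.
\begin{enumerate}[i)]
\item The controller~\eqref{eq:lag} can be extended by virtual states so that a polytope $\calQ$ passes the interval test. The projection of $\calQ$ to $x$ lies in $\calP$, and $\calQ$ has a point over $(x,z(x))$ for every $x\in\calP_\delta$.
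\item Trajectories starting at these points satisfy $\|u(t)-N(x(t))\|_\infty\le\delta$ for all $t\ge0$.
\item Given a safety derivation with $J$ neurons in total and $T$ uses of (R2), the extension and $\calQ$ can be computed in polynomial time. There are $O(J+T)$ controller states and $m+O(J+T)$ faces $\calF_i$, and polynomially many linear programs confirm the test.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a safety derivation, which exists by Lemma~\ref{lem:basic}. Call the states $z_k$ \emph{acting}. Recursively set $R_k=2Y_k+3$, where $Y_k\ge0$ bounds $y_k$ from above on $\calP\times\prod_{j<k}[-1,R_j]$.

\emph{Step 1: Compare the lagged and static networks.}
For $\eps_0\in(0,1]$, regard $(x,z)$ as the input of a new network, on the polytope
\[
x\in\calP,\qquad z_k+\eps_0\ge0,\qquad z_k-y_k(x,z)+\eps_0\ge0,\qquad z_k\le R_k .
\]
Its neurons are those of the safety derivation, renamed $\hat z$, together with $n_k=y_k(x,z)^+$ for $k\le K$. Rule (R2) derives $m_k:=z_k+\eps_0-n_k$. Let $W_{kj}$ be the weight of $z_j$ in $y_k$, and define
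\[
D_k'=\sum_j|W_{kj}|D_j,\qquad D_k=m_k+\eps_0+D_k'.
\]
We derive $|z_k-\hat z_k|\le D_k$ by induction. Applying (R2) to $n_k+D'_k$ and to $\hat z_k+D'_k$ gives $|n_k-\hat z_k|\le D_k'$, while $z_k-n_k=m_k-\eps_0$. Therefore, for some $G\ge1$ depending only on $f,N,\calP$, we can derive
\begin{equation}\label{eq:lines}
t'_{ir}-h_i^\top f_{r\sigma}(x,o(x,z)),\qquad \kappa g_i-\gamma+G\sum_{k\le K}(m_k+\eps_0)-\sum_rt'_{ir},
\end{equation}
where $t'_{ir}=t_{ir}(x,\hat z)+\frac Gq\sum_{k\le K}(m_k+\eps_0)$. Choose $\eps_0$ so that $10GK\eps_0\le\gamma/4$.

\emph{Step 2: Turn the derivation into states.}
The controller states $\zeta_k$ are, in order, the acting states, one \emph{auxiliary} state for each neuron of Step~1, and \emph{monitors} defined below. Each has a pre-activation $y_k$, a form in $x$ and earlier states, and obeys
\begin{equation}\label{eq:dyn}
\tau_k\dot\zeta_k=-\zeta_k+y_k^+ .
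\end{equation}
All non-acting states are virtual. Let $\eps_k=\eps_0$ for acting states and $\eps_k=\eps\le\eps_0$ otherwise. Besides $x\in\calP$, impose the \emph{floors}
\[
A_k:=\zeta_k+\eps_k\ge0,\qquad B_k:=\zeta_k-y_k+\eps_k\ge0 .
\]
Acting and auxiliary states have the \emph{ceiling} $\zeta_k\le R_k$, with the recursion for $R_k$ continued. Each monitor $j$ \emph{watches} one such state $k$ and has the two ceilings
\[
\zeta_j\le A_k+\eps,\qquad \zeta_j\le B_k+\eps .
\]
Let $\calQ_0$ be the resulting polytope. We choose the monitors so that the constraints of the states preceding $j$ imply
\begin{equation}\label{eq:watch}
y_j\le\min(A_k,B_k).
\end{equation}

Go through the derivation of Step~1. To each line $\ell$ assign a \emph{penalty} $\pi(\ell)$, a nonnegative combination of $\eps$ and the forms $A_j$ of existing monitors, such that the existing constraints imply $\ell+\pi(\ell)\ge0$. Neuron axioms receive $\eps$ and the other axioms receive $0$. Under (R1), combine penalties with the same multipliers. For a use of (R2) with premises $\ell$ and $\ell-y_k$, put $\pi=\pi(\ell)+\pi(\ell-y_k)$ and create a monitor $j$ watching $k$, with
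\[
y_j=\zeta_k-\ell-\pi,\qquad \pi(\ell-\zeta_k)=\pi+A_j .
\]
The penalized premises give~\eqref{eq:watch}, and the penalized conclusion is exactly $B_j$.

Finally, for each acting $k$ create one monitor $j$ watching it, with $y_j=m_k-\eps$. Here~\eqref{eq:watch} restates the floors of the auxiliary state $n_k$, and $B_j\ge0$ reads $m_k\le A_j+\eps$. No other monitor watches an acting state.

\emph{Step 3: Evaluate the intervals.}
Let $c_k$ be one quarter of the average of $A_j$ over the monitors watching $k$, or $0$ if there are none. On $\calQ_0$,
\begin{equation}\label{eq:center}
0\le c_k\le\tfrac14\min(A_k,B_k)+\tfrac12\eps_k .
\end{equation}
We present the right side of~\eqref{eq:dyn} to the verifier in the equal form
\[
-c_k+\max(c_k-A_k+\eps_k,\ c_k-B_k+\eps_k).
\]
Let $v_k$ be any value in its enclosure~\eqref{eq:interval} over a polytope $\calF\subseteq\calQ_0$. Then:
\begin{enumerate}[a)]
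\item $v_k\le-c_k+2\eps_k$, by~\eqref{eq:center}.
\item If a floor of $k$ is tight on $\calF$, then $v_k\ge\eps_k/2$. Indeed, one argument of the maximum is at least $\eps_k$ on all of $\calF$, and $c_k\le\eps_k/2$.
\item If a ceiling of $k$ is tight on $\calF$, then $v_k\le-\eps_k$. For a monitor, $c_k=0$, and~\eqref{eq:watch} and the floors of the watched state give $\zeta_k\ge y_k^++\eps$. For other states, both arguments are at most $(R_k+3)/4-R_k+Y_k\le-1$.
\end{enumerate}
Moreover, $|v_k|$ has a bound independent of the time constants. For acting states,~\eqref{eq:center} makes this bound depend only on $N$ and $\calP$.

\emph{Step 4: Tilt the faces of $\calP$.}
Let $\bar\pi=\lambda\eps+\sum_j\lambda_jA_j$ be the sum of all penalties. Its coefficients do not depend on $\eps$, and it involves only monitors of auxiliary states. Set $\Gamma_k=4G$ for acting states. Give the auxiliary states weights $\Gamma_k$ so large that $\sum_{\rm aux}\Gamma_kc_k\ge(q+1)\sum_j\lambda_jA_j$, coefficient by coefficient. Then choose $\eps$ with
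\[
\Big((q+1)\lambda+2\sum_{\rm aux}\Gamma_k\Big)\eps\le\gamma/4 .
\]
Put $\psi=\sum_k\Gamma_k\tau_kA_k$, summed over acting and auxiliary states. Obtain $\calQ$ from $\calQ_0$ by replacing each $g_i\ge0$ with $g_i\ge\psi$. The floors give $\psi\ge0$, so $\calQ\subseteq\calQ_0$. Step~5 will ensure $\psi\le\delta':=\min(\delta,\gamma/(4\kappa))$ on $\calQ_0$.

The output $u$ is affine in $\xi$, so it is enclosed exactly. On the face $g_i=\psi$, the tested quantity is $h_i^\top f+\sum_k\Gamma_kv_k$. Each line of~\eqref{eq:lines} is at least $-\bar\pi$ on $\calQ_0$, and $m_k\le4c_k+\eps_0$ for acting $k$. Using (a), the tested quantity is at most
\[
\kappa\delta'-\gamma+G\sum_{k\le K}(4c_k+2\eps_0)+(q+1)\bar\pi+\sum_k\Gamma_k(-c_k+2\eps_k)\le\frac\gamma4-\gamma+10GK\eps_0+\frac\gamma4<0 .
\]

\emph{Step 5: Choose the time constants.}
A floor or ceiling of state $k$ is $\pm\zeta_k$ plus a form in $x$ and earlier states. By (b) and (c), the tested quantity on its face is at most
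\[
-\frac{\eps_k}{2\tau_k}+\frac{\Lambda_k}{\tau_k'},
\]
where $\tau'_k$ is the minimum of $1$ and the time constants of the other states occurring in the constraint. The constant $\Lambda_k$ is independent of the time constants. For acting $k$, it depends only on $f,N,\calP$, and $\tau_k=\rho^{l(k)}\le\rho\tau_k'$. Choose $\rho_0\le1$ so that these bounds are negative and the acting part of $\psi$ is at most $\delta'/2$. Then choose the remaining $\tau_k$ in order, small enough that their bounds are negative and $\psi\le\delta'$. Thus $\calQ$ passes.

Given $x\in\calP_\delta$, set $\zeta_k=y_k^+$ in order. The floors hold, the ceilings hold by $Y_k\le R_k$ and~\eqref{eq:watch}, and $\psi\le\delta\le g_i$. This proves (i).

For (ii), let $e_k=z_k-z_k(x(t))$, so that $e_k(0)=0$. On $\calQ$, the speed $\|\dot x\|$ has a bound depending only on $f,N,\calP$. Variation of constants in~\eqref{eq:lag} gives $\sup|e_k|\le\sum_j|W_{kj}|\sup|e_j|+C\rho$, with $C$ depending on the same data. Decrease $\rho_0$ accordingly.

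For (iii), there are $O(J+T)$ states, each with at most four constraints. All constants come from polynomially many linear recursions whose coefficients have polynomial size, so they have polynomial size. The extrema in~\eqref{eq:interval} are linear programs. Each maximum over $\sigma$ was bounded by a form: $t'_{ir}+\bar\pi$ on a tilted face, and a constant elsewhere. Checking these bounds, and the resulting bound on $\sfE_i$, is again linear programming.
\end{proof}

\begin{remark}[Time scales]
The implemented controller~\eqref{eq:lag} does not depend on the derivation. For fixed depth, $1/\rho_0$ is polynomial in the dimensions, the magnitudes of the data, $\kappa$, $1/\gamma$, and $1/\delta$. The virtual time constants may be exponentially small, but the test never integrates those states.
\end{remark}

If the network may be modified, only one proof per plant and polytope is needed.

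\begin{corollary}[One proof serves all controllers]\label{cor:all}
Suppose a network $N^0$ has a safety proof of size $L$ with constants $(\kappa,\gamma)$. Any network $N^1$ can then be converted into a dynamic controller with a polytope that passes the interval test and projects between $\calP_\delta$ and $\calP$. The time is polynomial in $L$ and the sizes of $N^1$ and $\delta$. If $N^1$ is $(\kappa,\gamma)$-safe, then $\|u-N^1(x)\|_\infty\le2\delta$ along trajectories initialized as in Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
Let $t^0_{ir}$ be the forms of the given proof. Append neurons computing
\[
t^1_{ir}=\max_\sigma h_i^\top f_{r\sigma}(x,N^1),\qquad \nu=\max_i\Big(\sum_rt^1_{ir}-\kappa g_i+\gamma\Big)^+,\qquad\theta=(1-4\nu/\gamma)^+ .
\]
Define the polynomials $N^\theta=(1-\theta)N^0+\theta N^1$ and $t^\theta_{ir}=(1-\theta)t^0_{ir}+\theta t^1_{ir}$. Since $0\le\theta\le1$ and $f_{r\sigma}$ is affine, $t^\theta_{ir}-h_i^\top f_{r\sigma}(x,N^\theta)$ has a representation~\eqref{eq:sos}. So does $\kappa g_i-\frac34\gamma-\sum_rt^\theta_{ir}$, which equals
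\[
(1-\theta)\Big(\kappa g_i-\gamma-\sum_rt^0_{ir}\Big)+\theta\Big(\kappa g_i-\gamma-\sum_rt^1_{ir}+\nu\Big)+\frac\gamma4(1-\theta+\theta^2)-\frac\gamma4\theta\Big(\theta-1+\frac{4\nu}\gamma\Big).
\]
By Proposition~\ref{prop:sos} and the linearity of $[\cdot]$, the network $[N^\theta]$ has a safety derivation of polynomial size with margin $\gamma/2$. Apply Theorem~\ref{thm:main} to it. If $N^1$ is $(\kappa,\gamma)$-safe, then $\theta=1$ on $\calP$, so $[N^\theta]$ is within $\delta$ of $N^1$ for polynomially large $d$.
\end{proof}

\section{Ellipsoidal Invariant Sets}

Approximating a ball closely takes exponentially many faces in the original coordinates. Virtual states avoid this cost. We work in coordinates in which the ellipsoid is the Euclidean unit ball $\mathcal B\subset\R^n$.

\begin{theorem}[Quadratic certificates]\label{thm:ball}
Let $q=1$, so that $\dot x=\sum_\sigma w_\sigma f_\sigma(x,u)$. Suppose the inequalities
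\[
2x^\top f_\sigma(x,N(x))\le\kappa(1-\|x\|^2)-\gamma\qquad(\kappa,\gamma>0)
\]
have a verification proof on a polytope $\calX\supseteq\mathcal B$, and let $\delta\in(0,1)$. In time polynomial in the sizes of the proof and $\delta$, one can compute $\rho$, an extension of~\eqref{eq:lag} by virtual states, and a polytope that passes the interval test and projects between $(1-\delta)\mathcal B$ and $\mathcal B$. Some virtual states read $w$; the test treats them as part of the plant.
\end{theorem}
\begin{proof}
Let $L$ also count the size of $\delta$. Choose $\Lambda\ge1$, independent of $d$, that derivably bounds $[\|f_\sigma\|^2]$ and $\|f_\sigma\|_\infty$, where $f_\sigma=f_\sigma(x,N(x))$. Put
\[
r=1-\min\Big(\frac\delta2,\frac\gamma{4\kappa}\Big),\qquad s=\min\Big(\frac1\kappa,\frac\gamma{4\Lambda},\frac{1-r}{4\Lambda}\Big),\qquad\beta=4^{-d}.
\]
Introduce coordinates $a_{jk}$ for $j\le n$ and $0\le k\le d$. Let $\hat\calP$ be the polytope
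\[
|x_j|\le1,\quad |x_j|\le a_{j0},\quad|2a_{jk}-1|\le a_{j,k+1},\quad a_{jk}\le2,\quad V(a)\le r,
\]
where $V(a)=\sum_j\big(\sum_{k<d}4^{-k}(a_{jk}-\frac14)+4^{-d}a_{jd}\big)$. Let $t_{j0}=|x_j|$ and $t_{j,k+1}=|2t_{jk}-1|$, so that $V(t)=\sum_jS_d(x_j)$.

Fix $j$ and put $\Delta_k=a_{jk}-t_{jk}$. On $\hat\calP$ we have $\Delta_0\ge0$ and $\Delta_{k+1}\ge-2|\Delta_k|$. Backward induction, by fixed steps, gives $\sum_{l\ge k}4^{k-l}\Delta_l\ge\Delta_k-|\Delta_k|$. Hence $\sum_jS_d(x_j)\le V(a)\le r$ is derivable. In particular $\|x\|^2\le r$ on $\hat\calP$, so Farkas' lemma derives the forms of $\calX$ and $|x_j|\le(1+r)/2$.

The Euler step $x^\sigma=x+sf_\sigma$ therefore satisfies $|x^\sigma_j|\le1-(1-r)/4$. These bounds have derivations of size $\poly(L,d)$, which suffices in the proof of Proposition~\ref{prop:sos}. We obtain
\[
\sum_jS_d(x_j^\sigma)\approx[\|x^\sigma\|^2]\lesssim(1-s\kappa)[\|x\|^2]+s\kappa-s\gamma+s^2\Lambda\lesssim r-s\gamma/2 .
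\]
Define $a^\sigma_{j0}=|x_j^\sigma|+\beta$ and $a^\sigma_{j,k+1}=|2a^\sigma_{jk}-1|+\beta$. Fixed steps give $|a^\sigma_{jk}-t_{jk}(x^\sigma)|\le(2^{k+1}-1)\beta$, and hence $V(a^\sigma)\le\sum_jS_d(x^\sigma_j)+4n\beta$. For polynomially large $d$, every form $g$ defining $\hat\calP$ thus derivably satisfies $g(x^\sigma,a^\sigma)\ge\beta$.

Append to the plant the states $\dot a=\sum_\sigma w_\sigma v_\sigma$, with new inputs $v_\sigma$. Append to $N$ the outputs $v_\sigma=(a^\sigma-a)/s$. Since $g$ is affine, in mode $\sigma$ we have
\[
-\dot g=\big(g(x,a)-g(x^\sigma,a^\sigma)\big)/s\le g/s-\beta/s .
\]
This is a safety derivation on $\hat\calP$. Apply Theorem~\ref{thm:main} with tolerance $\beta$. Only the neurons of $N$ influence $x$. Finally, if $\|x\|\le1-\delta$, then $\|x\|^2\le r-\delta/2$, so the recursion for $a^\sigma$, started from $x$, gives a point of $\hat\calP_\beta$.
\end{proof}

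For example, take the planar oscillator with eigenvalues $-\eta\pm\mathrm i$, where $\eta=2^{-k}$. Every invariant polygon has at least $\pi/\arctan\eta$ edges~\cite{DD}. Theorem~\ref{thm:ball} certifies it with $\poly(\log(1/\eta))$ faces.

\section{The Cost of Memoryless Controllers}

For the lower bound we make the test more generous. Say that $\calQ$ \emph{passes with $M$ enclosures} if there are polytopes $\calX_1,\dots,\calX_M$, each with an enclosure of $\Pi$, with the following property. For every $i$, every $\xi\in\calF_i$, and every $w$, some $\calX_k$ contains $\xi$ and satisfies $H_i(f(x,u,w),v)\le0$ for all $(u,v)$ in its enclosure at $\xi$. This allows arbitrary subdivision of faces and disturbances, and it treats the plant exactly.

Consider the plant with state $x=(a,b,\chi)\in\R^n\times\R^n\times\R$ and input $u\in\R^n$ given by
\begin{equation}\label{eq:hard}
\dot a=-a+w^a,\qquad\dot b=-b+w^b,\qquad\dot\chi=-\chi-\frac1n\sum_{j=1}^n\sum_{\sigma\in\{\pm1\}^2}w_{j\sigma}\lambda_{j\sigma},
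\end{equation}
where $w^a,w^b\in[-1,1]^n$ and $\lambda_{j\sigma}=1+\sigma_1a_j+\sigma_2b_j+\sigma_1\sigma_2u_j$. It has the form~\eqref{eq:plant}.

\begin{theorem}[Exponential gap]\label{thm:lower}
For every $\alpha\in(0,1]$ there is a rational $\gamma\in(0,1]$ such that the following hold for~\eqref{eq:hard} and all large $n$.
\begin{enumerate}[i)]
\item The $n$-neuron network $N_j=|a_j+b_j|-1$, lagged and extended as in Theorem~\ref{thm:main}, passes the interval test on a nonempty polytope in $\{\chi\le\gamma\}$ with $O(n)$ faces.
\item Let $\Pi$ be any dynamic controller whose output $u$ depends only on $(x,R\zeta)$, where the matrix $R$ has at most $(1-\alpha)n$ rows. If a nonempty polytope $\calQ\subseteq\{\chi\le\gamma\}$ passes with $M$ enclosures, then $M>2^{\gamma n}$.
\end{enumerate}
The case $\alpha=1$ covers all memoryless controllers, with any number of virtual states.
\end{theorem}
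\begin{proof}
(i) For $|a_j|,|b_j|\le1+\gamma/4$ and $u=N(x)$, we have $-\gamma/2\le\lambda_{j\sigma}\le5$. This is one fixed step for each $j$. So $N$ is $(1,\gamma/4)$-safe on $[-1-\gamma/4,1+\gamma/4]^{2n}\times[-6,\gamma]$, with $J,T=O(n)$.

(ii) Put $\theta=\sqrt{\alpha/8}$ and suppose that $M\le2^{\gamma n}$.

\emph{Each vertex needs an accurate enclosure.}
Fix $(a,b)\in\{\pm1\}^{2n}$ and let $c_j=a_jb_j$. Since $\calQ$ is compact, nonempty, and invariant, it has a point over $(a,b)$. Let $\xi$ be such a point with maximal $\chi$, and let $u^*$ be the true output at $\xi$. By linear programming duality, a nonnegative combination $\sum_i\mu_iH_i$ of the rows active at $\xi$ has $\chi$-component $1$ and $\zeta$-component $0$.

Fix $s\in\{\pm1\}^n$. The choices $\sigma=(\mp a_j,-b_j)$ give $\lambda_{j\sigma}=\pm c_j(u_j-c_j)$. So there is a $w$ for which
\[
\dot a=\dot b=0,\qquad\dot\chi=D(u):=-\chi+s^\top(u-c)/n .
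\]
For each active $i$, take the enclosure assigned to $(i,\xi,w)$, and let $D_i\ge D(u^*)$ be the maximum of $D$ over it. Use its inequality with the true value of $\dot\zeta$. Take the maximizing $u$ if $H_i$ has positive $\chi$-component, and take $u^*$ otherwise. Summing with weights $\mu_i$ gives $(1+\omega)D_{\min}-\omega D(u^*)\le0$ for some $\omega\ge0$, where $D_{\min}=\min_iD_i$. Hence $D_{\min}\le0$.

Thus, for every $s$, some enclosure valid at $\xi$ satisfies $s^\top(u-c)\le\gamma n$ throughout its box of inputs. In particular $\|u^*-c\|_1\le\gamma n$, and so $s^\top(u-u^*)\le2\gamma n$ throughout that box. One enclosure $k$ serves at least a fraction $2^{-\gamma n}$ of the vectors $s$.

Let $I$ be the set of coordinates in which its box extends more than $\theta/2$ from $u^*$ on some side. For uniform $s$, let $Z$ count the $j\in I$ for which $s_j$ points to such a side. Then $\mathbb E2^{-Z}\le(3/4)^{|I|}$, and every served $s$ has $Z\le4\gamma n/\theta$. Markov's inequality gives
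\[
2^{-\gamma n}\le2^{4\gamma n/\theta}(3/4)^{|I|},
\]
so $|I|\le13\gamma n/\theta$. At most $2\gamma n/\theta$ coordinates have $|u_j^*-c_j|>\theta/2$. Hence there is a set $E$ of size $\lfloor15\gamma n/\theta\rfloor$ such that every input in enclosure $k$ at $\xi$ satisfies
\begin{equation}\label{eq:close}
|u_j-a_jb_j|\le\theta\qquad(j\notin E).
\end{equation}
Label the vertex $(a,b)$ with $(k,E)$.

\emph{Each enclosure contains an affine law in $(x,R\zeta)$.}
Write $\varpi(\xi)=(x,R\zeta)$, and let $\underline u_j,\overline u_j$ be the bounds on $\calX_k$. Then $\underline u_j(\xi)\le\overline u_j(\xi')$ for all $\xi,\xi'\in\calX_k$ with $\varpi(\xi)=\varpi(\xi')$. Dualizing this equality gives a vector $\nu$ with
\[
\max_{\calX_k}(\underline u_j-\nu^\top\varpi)\le\min_{\calX_k}(\overline u_j-\nu^\top\varpi).
\]
So an affine function $U_j$ of $(x,R\zeta)$ lies between the bounds.

\emph{Each label is rare.}
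Let $S\subset\R^{3n}$ be the set of points $(a,b,c)$ with label $(k,E)$. Let $\mathcal A$ be the affine subspace of all $(a,b,c)$ for which there exist $\chi,y$ with $c_j=U_j(a,b,\chi,y)$ for all $j\notin E$. Its codimension is at least $\alpha n-|E|-1\ge\alpha n/2$, for small $\gamma$ and large $n$. By~\eqref{eq:close}, the set $S$, and hence its convex hull, lies within distance $\theta\sqrt n$ of $\mathcal A$.

Let $X=(a,b,c)$ come from a uniform vertex. It has mean zero and identity covariance, so $\mathbb E\operatorname{dist}(X,\mathcal A)^2\ge\alpha n/2$. Its $n$ blocks $X_j=(a_j,b_j,c_j)$ are independent and range over a set of diameter $\sqrt8$. Talagrand's inequality~\cite[Theorem~4.1.1]{Tal} states that
\[
\mathbb E\,e^{d_T(X,S)^2/4}\le\frac1{\Pr(S)},\qquad d_T(X,S)^2:=\min_\mu\sum_j\mu\{Y:Y_j\ne X_j\}^2,
\]
where $\mu$ ranges over probability measures on $S$. Taking the mean of the optimal $\mu$ shows that $\operatorname{dist}(X,\operatorname{conv}S)^2\le8d_T(X,S)^2$. Jensen's inequality and the triangle inequality in $L^2$ now give
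\[
\sqrt{\alpha n/2}\le\theta\sqrt n+\sqrt{32\ln(1/\Pr(S))},
\]
that is, $\Pr(S)\le e^{-\alpha n/256}$. Summing over labels yields $1\le2^{\gamma n}\binom n{\lfloor15\gamma n/\theta\rfloor}e^{-\alpha n/256}$. This is false when $\gamma$ is small enough in terms of $\alpha$.
\end{proof}

\section{Conclusions}

For uncertain affine plants and strictly invariant polytopes, the face-wise interval test becomes complete for ReLU controllers once the neurons have dynamics and virtual states are allowed. It then matches branch-and-bound and sum-of-squares proofs at polynomial cost. Without memory, no choice of network or polytope avoids an exponential cost in general. The lower bound concerns componentwise affine enclosures and does not cover verifiers that bound the whole closed-loop velocity jointly. The construction converts proofs and does not make the first one easier to find. A natural next step is to learn the virtual states through the embedding loss itself.

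\begin{thebibliography}{99}
\bibitem{HJC} A. Harapanahalli, S. Jafarpour, and S. Coogan, ``Forward invariance in neural network controlled systems,'' arXiv:2309.09043, 2023.
\bibitem{HC} A. Harapanahalli and S. Coogan, ``Certified robust invariant polytope training in neural controlled ODEs,'' arXiv:2408.01273, 2024.
\bibitem{HB} S. M. Harwood and P. I. Barton, ``Efficient polyhedral enclosures for the reachable set of nonlinear control systems,'' \emph{Math. Control Signals Syst.}, vol. 28, 2016.
\bibitem{SS} K. Shen and J. K. Scott, ``Rapid and accurate reachability analysis for nonlinear dynamic systems by exploiting model redundancy,'' \emph{Comput. Chem. Eng.}, vol. 106, 2017.
\bibitem{CROWN} H. Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, and L. Daniel, ``Efficient neural network robustness certification with general activation functions,'' \emph{NeurIPS}, 2018.
\bibitem{Salman} H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang, ``A convex relaxation barrier to tight robustness verification of neural networks,'' \emph{NeurIPS}, 2019.
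\bibitem{BMMV} M. Baader, M. N. M\"uller, Y. Mao, and M. Vechev, ``Expressivity of ReLU-networks under convex relaxations,'' arXiv:2311.04015, 2023.
\bibitem{BMV} M. Baader, M. Mirman, and M. Vechev, ``Universal approximation with certified networks,'' \emph{ICLR}, 2020.
\bibitem{MZV} Y. Mao, Y. Zhang, and M. Vechev, ``Expressiveness of multi-neuron convex relaxations in neural network certification,'' arXiv:2410.06816, 2024.
\bibitem{YSA} H. Yin, P. Seiler, and M. Arcak, ``Stability analysis using quadratic constraints for systems with neural network controllers,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.
\bibitem{Isac} O. Isac, C. Barrett, M. Zhang, and G. Katz, ``Neural network verification with proof production,'' arXiv:2206.00512, 2022.
\bibitem{Tseitin} G. S. Tseitin, ``On the complexity of derivation in propositional calculus,'' \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.
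\bibitem{PT} A. Platzer and Y. K. Tan, ``Differential equation invariance axiomatization,'' \emph{J. ACM}, vol. 67, 2020.
\bibitem{Yar} D. Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \emph{Neural Networks}, vol. 94, 2017.
\bibitem{BTN} A. Ben-Tal and A. Nemirovski, ``On polyhedral approximations of the second-order cone,'' \emph{Math. Oper. Res.}, vol. 26, 2001.
\bibitem{Sha} L. Sha, ``Using simplicity to control complexity,'' \emph{IEEE Software}, vol. 18, 2001.
\bibitem{Blanchini} F. Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol. 35, 1999.
\bibitem{DD} N. Dmitriev and E. Dynkin, ``On characteristic roots of stochastic matrices,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 10, 1946.
\bibitem{Tal} M. Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol. 81, 1995.
\end{thebibliography}

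\end{document}
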